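# Star-shapedness of the spherical negative perceptron without replicas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two solutions of a non-convex learning problem need not be joined by a straight path of solutions. For the spherical negative perceptron, Annesi et al. used replicas to compute the energy on the simplex spanned by sampled solutions, and found a star-shaped solution space in the replica symmetric phase. I give a short rigorous proof of their energy formula and connectivity criterion under the same hypothesis. Averaging the constraints shows when there is no barrier, adding one pattern shows when there is one, and removing one pattern gives its height. The proof also settles their conjecture that, above the coalescence threshold, the whole simplex consists of solutions. As a supplement, I prove the hypothesis for all negative margins at constraint density $\alpha<2$.

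---

Minimizers of neural network losses can often be joined by low-loss paths, even when the segment between them crosses a barrier [2]. The negative perceptron [3] is simple enough for this effect to be computed. Annesi, Lauditi, Lucibello, Malatesta, Perugini, Pittorino and Saglietti [1] did so in the replica symmetric (RS) phase. They found that typical solutions are separated from each other by barriers, but are joined by geodesics to a *kernel* of high-margin solutions. See [4] for a review and [5] for similar geometry in larger networks.

Their derivation, the only one I know, takes a saddle point over replicated vertices and continues it to zero replicas. The connectivity criterion then emerges from the limits of a nested Gaussian integral. Rigorous work on the model has mostly concerned Gardner's volume formula [6], which is known for nonnegative margins [7, 8] and, in related data models, for negative margins at $\alpha<1$ [9].

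Here the criterion follows from two elementary inequalities, and the energy formula from one second-moment identity. That last step is Mézard's cavity argument [10], made rigorous by the Gaussian behavior of random projections [8, 11]. The whole proof of the main theorem is Appendix B.

***The model.*** Let $\xi^1,\dots,\xi^P$ be independent standard Gaussian vectors in $\mathbb R^N$, with $P/N\to\alpha>0$. The weights lie on the unit sphere, which carries the uniform probability $\sigma$. The solutions with margin $k$ form the set
$$S_k=\{w:\ |w|=1,\ w\cdot\xi^\mu\ge k\ \text{ for all }\mu\}.$$
Fix the margin $\kappa<0$ of the problem and sampling margins $k_1,\dots,k_y\ge\kappa$. Let $G_r$ be the uniform probability on $S_{k_r}$, with average $\langle\cdot\rangle_r$ and mean $m_r$. The standing assumption of [1] is that the entropy is finite and the overlaps concentrate:

**(RS)** For every sequence $P/N\to\alpha$, there is a constant $C$ such that $\sigma(S_{k_r})\ge e^{-CN}$ with high probability (w.h.p.). Independent samples $w\sim G_r$ and $\tilde w\sim G_s$ satisfy $w\cdot\tilde w\to t_{rs}$ in probability, for constants $t_{rs}$ with $q_r:=t_{rr}<1$.

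***Overlaps between solutions.*** The matrix $t$ is the limit of $(m_r\cdot m_s)$, so it is positive semidefinite. Define random vectors $x,h\in\mathbb R^y$ as follows. Draw $x\sim\mathcal N(0,t)$. Given $x$, draw the $h_r$ independently from $\mathcal N(x_r,1-q_r)$ conditioned on $h_r\ge k_r$.

Let $\varphi$ and $H$ be the standard Gaussian density and upper tail, and put
$$M=\varphi/H,\qquad A_r=\frac{k_r-x_r}{\sqrt{1-q_r}}.$$
The next two propositions identify the overlaps. They are proved in the Supplemental Material, and the proof of the main theorem uses neither.

**Proposition 1.** *Under (RS), the overlaps solve the saddle-point equations of [1, 6]:*
$$t_{rs}=\alpha\sqrt{(1-q_r)(1-q_s)}\;\mathbb E[M(A_r)M(A_s)].\tag{1}$$

**Proposition 2.** *If $\alpha<2$ and all $k_r<0$, then (RS) holds. Moreover, $t_{12}/(k_1k_2)$ is strictly increasing in each margin.*

***Energy on the simplex.*** Sample $w^r\sim G_r$ independently. For $\gamma_r\ge0$ with $\sum_r\gamma_r=1$, set
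$$\hat c_\gamma=\Big|\sum_r\gamma_rw^r\Big|,\qquad w_\gamma=\frac1{\hat c_\gamma}\sum_r\gamma_rw^r,$$
and let $n_\gamma$ count the patterns with $w_\gamma\cdot\xi^\mu<\kappa$. Define
$$c_\gamma=\Big(\sum_r\gamma_r^2+\sum_{r\ne s}\gamma_r\gamma_st_{rs}\Big)^{1/2},\qquad f_\gamma=\kappa c_\gamma-\sum_r\gamma_rk_r .$$

**Theorem.** *Assume (RS).*

*(i) If $f_\gamma<0$ on a compact set of $\gamma$, then w.h.p. $w_\gamma\in S_\kappa$ for all these $\gamma$ at once. If $f_\gamma>0$, then w.h.p. $w_\gamma\notin S_\kappa$.*

*(ii) The stabilities $(w^r\cdot\xi^\mu)_{r\le y}$ converge in law to $h$, and*
$$E_\gamma:=\lim_{N\to\infty}\frac{\mathbb E\,n_\gamma}{P}=\mathbb P\Big(\sum_r\gamma_rh_r<\kappa c_\gamma\Big).\tag{2}$$
*This energy is positive exactly when $f_\gamma>0$.*

Written as a Gaussian integral with denominator $\prod_rH(A_r)$, Eq. (2) is the formula $E_\gamma=\Theta(f_\gamma)I_\gamma$ of [1]. The step function comes from the inequality
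$$w_\gamma\cdot\xi^\mu\ \ge\ \frac{\sum_r\gamma_rk_r}{\hat c_\gamma},\tag{3}$$
which is the average of the constraints on the vertices. It holds for every $N$ and for arbitrary $w^r\in S_{k_r}$. Its right side appears in [1] as the edge of the replica stability distribution.

***The convex component.*** Let all margins equal $k$, with overlap $q$. Then $c_\gamma^2=q+(1-q)\sum_r\gamma_r^2$. For $k=\kappa$, every point other than a vertex therefore has positive energy. In general $f_\gamma$ is largest at the barycenter. So w.h.p. the whole projected simplex lies in $S_\kappa$ if
$$k>\kappa_y^\star:=\kappa\sqrt{q+(1-q)/y},$$
and w.h.p. its barycenter does not if $k<\kappa^\star_y$. These are the coalescence thresholds $\kappa_2^\star<\kappa_3^\star<\dots<\kappa_\infty^\star=\kappa\sqrt q$. The inclusion of the whole simplex was left as a conjecture in [1].

If $\kappa\sqrt q<k<0$, almost all of $S_k$ can serve as vertices. Let $m$ be the mean of $S_k$. Since $w\cdot m/|m|\to\sqrt q$, all but a vanishing fraction of $S_k$ satisfies $w\cdot m/|m|\ge k/\kappa$. Convex combinations of such points have norm at least $k/\kappa$. By (3), their projected convex hull is a geodesically convex subset of $S_\kappa$. For $k\ge0$, the set $S_k$ is itself geodesically convex.

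***The kernel.*** Take $y=2$ and $p=t_{12}$. Attach to each margin the angle $\theta_r=\arccos\max(k_r/\kappa,-1)$. For two unit vectors at angle $\psi\in(0,\pi)$,
$$\kappa\hat c_\gamma\le\gamma_1k_1+\gamma_2k_2\ \text{ for all }\gamma\quad\Longleftrightarrow\quad\psi\le\theta_1+\theta_2.\tag{4}$$
Indeed, if $\psi\le\theta_1+\theta_2$, some point $u$ of the arc is within angle $\theta_r$ of each $w^r$. Then $\hat c_\gamma\ge\sum_r\gamma_r\,u\cdot w^r\ge\sum_r\gamma_rk_r/\kappa$. Otherwise some $u=w_\gamma$ is farther than $\theta_r$ from each $w^r$, and $\hat c_\gamma=\sum_r\gamma_r\,u\cdot w^r<\sum_r\gamma_rk_r/\kappa$.

By the theorem, the energy vanishes along the geodesic exactly when $\arccos p\le\theta_1+\theta_2$. If the inequality is strict, (3) and (4) place the whole arc in $S_\kappa$ w.h.p. The condition is automatic when $\arccos p\le\theta_1$. Otherwise, taking cosines gives the threshold of [1]:
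$$k_2\ \ge\ k_1p-\sqrt{(1-p^2)(\kappa^2-k_1^2)}.\tag{5}$$
For a typical solution, $k_1=\kappa$, this reads $k_2\ge\kappa p$.

Now let the margins range over the RS phase. Define $\kappa_{\rm krn}$ as the supremum of the $k_2$ for which $\arccos p\ge\theta_1+\theta_2$ for some $k_1\ge\kappa$. Then *a sample with margin $k_2>\kappa_{\rm krn}$ is w.h.p. geodesically connected to a sample with any margin $k_1\ge\kappa$.* This is the star-shaped property.

The threshold is negative. Let $g$ be standard Gaussian and $b=\mathbb E(g+\kappa)_+$. Since $M(a)>a$, we have
$$M(a)=\varphi(a)+M(a)(1-H(a))\ge\mathbb E(g+a)_+,$$
and hence $\sqrt{1-q_r}\,\mathbb EM(A_r)\ge b$. Equation (1) gives $p>0$, so the increasing functions $M(A_1)$ and $M(A_2)$ are positively correlated. Thus $p\ge\alpha b^2$ and $\kappa_{\rm krn}\le\kappa\alpha b^2<0$.

To locate the threshold, suppose that $p/(k_1k_2)$ increases with each negative margin, as it does for $\alpha<2$. If $\kappa\,p(\kappa,k_2)<k_2<0$, then for every $k_1\in[\kappa,0)$,
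$$p(k_1,k_2)>k_1k_2/\kappa^2=\cos\theta_1\cos\theta_2\ge\cos(\theta_1+\theta_2).$$
A nonnegative margin causes no barrier either, because it has $\theta_r\ge\pi/2>\arccos p$. So $\kappa_{\rm krn}$ is the point where $k_2-\kappa\,p(\kappa,k_2)$ changes sign. This is the line $\kappa_{\rm krn}=\kappa p$ of [1].

***Discussion and conclusions.*** The energy formula, the overlap equations and the connectivity criteria hold throughout the RS phase. For $\alpha<2$ and negative margins, everything above is unconditional. This includes the example $\alpha=1$, $\kappa=-1/2$ of [1].

For $\alpha\ge2$, two inputs of [1] are not proved here. One is the extent of the RS phase, predicted in [3]. The other is the monotonicity that makes $k_1=\kappa$ the worst case, which [1] states without derivation. The exact criterion (5) does not depend on that monotonicity. As in [1], whether RS margins above $\kappa_{\rm krn}$ exist at a given $\alpha\ge2$ must be read from the phase diagram and Eq. (1).

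## Appendix A: Conventions

Probabilities refer to both the patterns and the samples. If some $S_{k_r}$ has measure zero, all averages over samples are set to zero. Two solutions are *geodesically connected* if the shorter great-circle arc between them lies in $S_\kappa$. As in the computation of [1], star-shapedness concerns sampled solutions, not every point of $S_\kappa$.

The letter $g$ denotes an independent standard Gaussian variable. I use the classical facts [12] that $M(a)>\max(a,0)$, $M'=M(M-a)\in(0,1)$, $M''>0$, and $M(a)-a\to0$ as $a\to\infty$.

## Appendix B: Proof of the theorem

**No barrier.** By (RS), the Gram matrix of the vertices tends to the positive definite matrix $t+\operatorname{diag}(1-q_r)$. So $\hat c_\gamma\to c_\gamma$ uniformly in $\gamma$, and (3) gives the first claim of (i).

**A barrier: add one pattern.** Given the vertices, let $\pi_\gamma$ be the probability that a fresh pattern $\xi$ satisfies
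$$w^r\cdot\xi\ge k_r\ \text{ for all }r,\qquad w_\gamma\cdot\xi<\kappa .$$
Adding a pattern shrinks each $S_{k_r}$. It can therefore only raise the density $\prod_r\sigma(S_{k_r})^{-1}$ of the vertices that survive. With subscripts giving the number of patterns, and $0/0=0$,
$$\mathbb E_P\,\frac{\pi_\gamma}{n_\gamma+1}\ \le\ \mathbb E_{P+1}\,\frac{\mathbf 1\{w_\gamma\cdot\xi^{P+1}<\kappa\}}{n_\gamma}\ \le\ \frac1{P+1},\tag{B1}$$
where the last step uses exchangeability of the patterns. Like (3), this inequality does not need (RS).

Suppose $f_\gamma>0$. Then every point $a$ of the orthant $\prod_r[k_r,\infty)$ close enough to its corner has $\sum_r\gamma_ra_r<\kappa c_\gamma$. The limiting Gram matrix is nondegenerate, so $\pi_\gamma$ tends to a positive constant. Now (B1) forces $\mathbb P(n_\gamma=0)\to0$, which completes (i).

**Its height: remove one pattern.** Put $\xi=\xi^P$, and let primes refer to the system without $\xi$. Fix $r$ and drop it from the notation.

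For a bounded measurable $u$, let $K(\rho)=\mathbb E\,u(g_1)u(g_2)$, where $g_1,g_2$ are standard Gaussians with correlation $\rho$. This function is bounded, and continuous on $(-1,1)$. Set
$$\ell=m'\cdot\xi+\sqrt{1-|m'|^2}\,g .$$
Since $\xi$ is independent of $G'$, expanding the square gives
$$\mathbb E_\xi\big(\langle u(w\cdot\xi)\rangle'-\mathbb E_gu(\ell)\big)^2=\langle K(w\cdot\tilde w)\rangle'-2\langle K(w\cdot m')\rangle'+K(|m'|^2).\tag{B2}$$
By (RS), $w\cdot\tilde w\to q$. So do its conditional expectations $w\cdot m'$ and $|m'|^2$. Hence (B2) tends to zero in probability.

The measure $G$ is $G'$ conditioned on $w\cdot\xi\ge k$. Apply (B2) to $u\mathbf 1_{[k,\infty)}$ and to $\mathbf 1_{[k,\infty)}$, and divide. This is allowed because $q<1$ keeps $\mathbb P_g(\ell\ge k)$ away from zero in probability. The result is
$$\langle u(w\cdot\xi)\rangle-\mathbb E_g[u(\ell)\mid\ell\ge k]\to0\quad\text{in probability}.\tag{B3}$$

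Given the other patterns, $(m_r'\cdot\xi)_r$ is Gaussian with covariance $(m_r'\cdot m_s')\to t$. So it converges in law to $x$. For bounded continuous $u_r$, using (B3) for each $r$ yields
$$\mathbb E\prod_ru_r(w^r\cdot\xi)=\mathbb E\prod_r\langle u_r(w\cdot\xi)\rangle_r\ \to\ \mathbb E\prod_ru_r(h_r).$$
Thus the stabilities converge in law to $h$.

Finally, $\mathbb E\,n_\gamma/P=\mathbb P(\sum_r\gamma_r\,w^r\cdot\xi<\kappa\hat c_\gamma)$, and $h$ has a density. This gives (2). The density is positive precisely on the orthant, so $E_\gamma>0$ if and only if $f_\gamma>0$. ∎

---

# Supplemental Material

## S1. The overlap equations

I prove Proposition 1 under a weaker hypothesis, which is needed in S2:

**(RS′)** The volume bound of (RS) holds, and $w\cdot\tilde w-m_r\cdot m_s\to0$ in probability for independent $w\sim G_r$, $\tilde w\sim G_s$.

Pass to a subsequence along which $t'=(m_r'\cdot m_s')$ converges in law to a possibly random matrix $t$. Define $x$ and $h$ conditionally on $t$. The claim is that $t$ solves (1) almost surely.

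**Preliminaries.** For a unit vector $z$, the density of $w\cdot z$ under $\sigma$ is at most $\frac12\sqrt N(1-a^2)^{(N-3)/2}$. Taking $\eta=e^{-4C}$, the volume bound gives w.h.p., for all $|z|\le1$,
$$\Big\langle\frac1{1-(w\cdot z)^2}\Big\rangle_r'\le\frac1\eta+e^{CN}\sqrt N\,\eta^{(N-5)/2}\le C_1.\tag{S1}$$
By Jensen's inequality, $1-|m_r'|^2\ge1/C_1$. So (B2) still tends to zero, and (B3) remains valid.

Put $Z_r=G_r'(w\cdot\xi\ge k_r)$. Then $1/Z_r$ is tight and $G_r\le G'_r/Z_r$. It follows that $m_r\cdot m_s-t'_{rs}\to0$.

**Force balance.** Fix $r$ and $s$, and write $k=k_r$. On the face $w\cdot\xi^\mu=k$ of $S_{k}$, let $\nu_\mu$ be surface measure divided by $|\xi^\mu-kw|\operatorname{area}(S_k)$. Let $F_\mu$ be its mass. Almost surely the faces meet transversally. Since $\Delta w=-(N-1)w$ on the sphere, the divergence theorem gives
$$(N-1)\,m_r=\sum_\mu\int(\xi^\mu-kw)\,d\nu_\mu.\tag{S2}$$
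Take the scalar product with a sample $v\sim G_s$:
$$(N-1)\,m_r\cdot v=\sum_\mu Y_\mu,\qquad Y_\mu=\int(v\cdot\xi^\mu-k\,v\cdot w)\,d\nu_\mu.\tag{S3}$$

**One term.** By the coarea formula, $Z_r\nu_P=\delta(w\cdot\xi-k)\,G_r'(dw)$. Apply (B2) to $u=\varepsilon^{-1}\mathbf 1_{[k,k+\varepsilon]}$, for which $K(\rho)\le(1-\rho^2)^{-1/2}$. Let $\varepsilon\to0$, using Fatou's lemma on the left and dominated convergence on the right. Then $K$ becomes the bivariate Gaussian density at $(k,k)$. The bound (S1) supplies uniform integrability, so the right side still tends to zero with $N$. Dividing by $Z_r$,
$$F_P\to\phi_r:=M(A_r)/\sqrt{1-q_r}\quad\text{in law}.$$

Next, the $v$-average of $\int|v\cdot w-t'_{rs}|\,d\nu_P$ is at most
$$(Z_rZ_s)^{-1}\big\langle|v\cdot w-t'_{rs}|\,\delta(w\cdot\xi-k)\big\rangle'.$$
The bracket has $\xi$-mean at most $\varphi(k)\langle|v\cdot w-t'_{rs}|\rangle'\to0$. All these approximations hold in probability, in terms of $t'$, $m_r'\cdot\xi$ and $m_s'\cdot\xi$. With (B3) for $v$, they give the joint convergence in law
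$$(t',Y_P)\to(t,Y),\qquad Y=\phi_r\,(h_s-kt_{rs}).$$

**No few terms dominate.** I show that $P^{-1}\sum F_\mu^2$ and $P^{-1}\sum(v\cdot\xi^\mu)^4$ are tight.

For the first sum, recall that the singular values of an $N\times j$ Gaussian matrix, $j\le N$, lie within $\sqrt j+\lambda$ of $\sqrt N$ with probability at least $1-2e^{-\lambda^2/2}$ [13]. So w.h.p. $|\sum a_\mu\xi^\mu|\le C_2\sqrt N|a|$ for all $a$. For small fixed $\varepsilon$, a union bound also gives $|\sum a_\mu\xi^\mu|\ge\frac12\sqrt N|a|$ for all $a$ with at most $\varepsilon N$ nonzero entries. Take $|k|\sqrt\varepsilon\le\frac14$.

Since $F_P$ is tight, Markov's inequality shows that $J=\{\mu:F_\mu>L\}$ has at most $\varepsilon N$ elements, with probability close to one for large $L$. Let $F_J=(F_\mu)_{\mu\in J}$. Then (S2) gives
$$\tfrac12\sqrt N\,|F_J|\le C_2L\sqrt{NP}+N+|k|\big(LP+\sqrt{\varepsilon N}\,|F_J|\big).$$
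Hence $|F_J|=O(\sqrt N)$, as required.

For the second sum, let $\mathbb P_0$ be the law obtained by drawing $v\sim\sigma$ independently of the patterns and conditioning on $v\in S_{k_s}$. The true law has density $H(k_s)^P/\sigma(S_{k_s})$ with respect to $\mathbb P_0$. Under $\mathbb P_0$, the $a_\mu=v\cdot\xi^\mu$ are i.i.d. truncated Gaussians, independent of $v$ and of the pattern components orthogonal to $v$. The event $B=\{\sum(a_\mu-k_s)^4>C_3N\}$ is increasing in $a$. For large $C_3$, a fourth-moment bound gives $\mathbb P_0(B)=O(N^{-2})$.

The volume $\sigma_+=\sigma(S_{k_s}\cap\{w\cdot v\ge0\})$ is also increasing in $a$. By Harris' inequality [14], an increasing and a decreasing function of independent variables have nonpositive covariance. Applied in the variables $a$, it gives
$$\mathbb P(B)\le H(k_s)^P\,\mathbb E_0\frac{\mathbf 1_B}{\sigma_+}\le\mathbb P_0(B)\;\mathbb E\,\frac{\sigma(S_{k_s})}{\sigma_+}.$$
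The last factor is bounded by the Caro–Wei counting argument [15]. It equals $\sum_{j\ge0}\mathbb E(1-\sigma_+/\sigma(S_{k_s}))^j$. This is the expected number of terms, in an i.i.d. sequence from $G_s$, that have negative overlap with all earlier terms. At most $N+1$ vectors in $\mathbb R^N$ have pairwise negative overlaps, so $\mathbb P(B)=O(1/N)$.

**Passing to the limit.** By Hölder's inequality, $P^{-1}\sum|Y_\mu|^{4/3}$ is tight. Let $\bar Y^L$ be the average of the $Y_\mu$ after each is clipped to $[-L,L]$. By (S3), $\alpha\bar Y^L-m_r\cdot m_s\to0$ in probability as $N\to\infty$ and then $L\to\infty$. The convergence also holds in mean, because exchangeability gives $\limsup_N\mathbb E(\bar Y^L)^2\le\mathbb EY^2<\infty$.

Multiply by any bounded continuous function of the Gram matrix of $m_1,\dots,m_y$, and use exchangeability again. This gives $t_{rs}=\alpha\,\mathbb E[Y\mid t]$.

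Now condition on $t$ and write $d_r=1-q_r$. We have $\mathbb E[h_s\mid x]=x_s+d_s\phi_s$, and the identity for $M'$ gives
$$d_r\,\partial_{x_r}\phi_r=(k-x_r)\phi_r-d_r\phi_r^2 .$$
Gaussian integration by parts then yields
$$\mathbb E\,\partial_{x_r}\phi_r-k\,\mathbb E\phi_r=-d_r\mathbb E\phi_r^2,\qquad \mathbb E\,x_s\phi_r=t_{rs}\,\mathbb E\,\partial_{x_r}\phi_r.$$
So $t_{rs}=\alpha\mathbb EY$ becomes
$$t_{rs}\,(1+\alpha d_r\mathbb E\phi_r^2)=\alpha d_s\,\mathbb E\phi_r\phi_s .$$
For $s=r$ this says $q_r=\alpha d_r^2\mathbb E\phi_r^2$. The bracket therefore equals $1/d_r$, and (1) follows. ∎

## S2. Replica symmetry for $\alpha<2$

I use one fact about the convex perceptron ([7]; for Gaussian patterns, [8, Ch. 8]). If $\delta\ge0$ and $\alpha\,\mathbb E(g+\delta)_+^2<1$, then w.h.p. $\sigma(S_\delta)\ge e^{-CN}$ for some $C$. For $\alpha<2$ this applies with some $\delta>0$. It gives the volume bound for every $k<0$, and a point $v\in S_\delta$.

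**Concentration.** The argument adapts the Brunn–Minkowski proof of concentration in [16]. Convexity plays a similar role in [7, 9]. For $k<0$, consider the convex body
$$D=\{z:\ |z|\le1,\ z\cdot\xi^\mu\ge k\ \text{ for all }\mu\},$$
which contains $0$. Moving along $v$ increases all stabilities, so every chord of $D$ in direction $v$ ends in $S_k$. Hence $\operatorname{vol}D\le2\operatorname{area}S_k$.

Let $\Omega_1,\Omega_2\subset S_k$ be compact sets at distance at least $\varepsilon$. The cones $[0,1]\,\Omega_i$ lie in $D$ and have volume $\operatorname{area}(\Omega_i)/N$. Any midpoint $z$ between the two cones lies in $D$. It has $|z|\le1-\varepsilon^2/8$, by convexity of the norm and the parallelogram law. Therefore
$$(1+\eta)z+\eta\,\frac{|k|}{\delta}\,v\in D,\qquad\text{where }\eta=\frac{\varepsilon^2}{8(1+|k|/\delta)}.$$
So the set of midpoints has volume at most $(1+\eta)^{-N}\operatorname{vol}D$. By the Brunn–Minkowski inequality, its volume is at least the geometric mean of the volumes of the cones. For the uniform probability $G$ on $S_k$, this gives
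$$\sqrt{G(\Omega_1)G(\Omega_2)}\le2N(1+\eta)^{-N}.$$

Apply this to the sets on either side of a slab that starts at the median of $w\cdot z$. It shows that $\operatorname{Var}_G(w\cdot z)\to0$, uniformly in $|z|\le1$. Using this first for $w$ and then for $\tilde w$ proves (RS′). By S1, every subsequential limit $t$ solves (1). It remains to show that the limit is unique and monotone.

**Equal margins.** Rescale by setting
$$Q=\frac q{k^2},\qquad V=\frac{1-q}{k^2},\qquad U_V(a)=\sqrt V\,M\Big(\frac{a-1}{\sqrt V}\Big).$$
The function $U_V$ is positive, increasing, convex and $1$-Lipschitz. It increases strictly with $V$, because $M(a)>aM'(a)$. Equation (1) reads
$$\sqrt Q-\sqrt\alpha\,\|U_V(\sqrt Q\,g)\|_2=0 .$$
The left side decreases strictly in $V$. It increases strictly in $\sqrt Q$, because $\sqrt\alpha\,\|g_+\|_2=\sqrt{\alpha/2}<1$. So, on solutions, $Q$ is a strictly increasing function of $V$. Since $Q+V=k^{-2}$, the solution is unique, and both $Q$ and $V$ increase strictly with $k<0$.

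**Distinct margins.** By (1), $T=t_{12}/(k_1k_2)$ is a fixed point of
$$\Psi(T)=\alpha\,\mathbb E\,U_{V_1}(X_1)U_{V_2}(X_2),$$
where $(X_1,X_2)$ is centered Gaussian with variances $Q_1,Q_2$ and covariance $T$. This function is convex, since $\Psi''=\alpha\,\mathbb E\,U_{V_1}''U_{V_2}''\ge0$.

At the endpoint $T=\sqrt{Q_1Q_2}$, the Cauchy–Schwarz inequality gives $\Psi(T)<T$. It is strict because the functions $U_{V_r}(\sqrt{Q_r}\,g)$ have the non-proportional asymptotes $\sqrt{Q_r}\,g-1$. Hence the fixed point is unique, and $\Psi(T)<T$ to its right. The limit $t$ is thus deterministic and unique, which proves (RS).

Finally, start from any two negative margins and raise $k_1$. Both $V_1$ and $Q_1$ increase, so by Jensen's inequality $\Psi$ increases strictly at the old value of $T$. If the new margins are distinct, the new fixed point therefore lies to the right of the old one. If they are equal, it is the new endpoint $\sqrt{Q_1Q_2}$, which is again larger. This proves Proposition 2. ∎
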